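# EXACT MINIMAX ROBUST ESTIMATION OF A STRUCTURAL BREAK POINT

Claude

*Autonomous unpublished manuscript*

We estimate a single break date when each regime lies in a given class of distributions and the two classes have a least favorable pair in Huber's sense. Suppose that the observations are independent and that the contamination may vary with time and with the regime in force, but not otherwise with the break date. We prove that the Bayes estimator for the least favorable pair then minimizes the worst-case weighted average risk exactly. This holds for every sample size, every weighting of the dates, and every convex loss that penalizes errors of both signs. Contamination that also depends on the break date and on the past can at most double this risk.

We also find the exact asymptotic minimax risk at the worst date in two settings. In the first, the classes are fixed, the observations are independent, and the contamination is constant or weakens away from the break. The second concerns squared error in a Gaussian regression with bounded i.i.d. regressors, where the shift and the contamination rate shrink in proportion and weakly dependent outliers may be aimed at the break. In that regression both squared error bounds are attained with unknown coefficients, provided the error scale and the contamination bound are known and a moment condition holds at the two ends of the sample.

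## 1. INTRODUCTION

An estimate of a break date is determined by the observations near the break, so a few outliers can spoil it however long the sample is. Without outliers the problem is well understood. Hinkley (1970) and Bai (1997) study likelihood and least squares estimators. Ibragimov and Has'minskii (1981) and Ritov (1990) show that efficiency is attained by estimators of Bayes type.

Robust alternatives include the least absolute deviation estimator of Bai (1995) and the M-estimators of Fiteni (2002), who derives rates and limiting distributions for regressions with dependent data. Her motivation is Huber's compromise between efficiency and protection. The minimax theorem behind that compromise (Huber, 1964), however, concerns a location parameter. It does not say which estimator of a *date* has the smallest worst-case risk, or what that risk is. Later work includes Fearnhead and Rigaill (2019), Li and Yu (2021), Bhatt, Fang, and Li (2022), and, for online detection, Tang, Chen, Li, and Yu (2026). Li and Yu let the contamination change at every date and obtain localization rates that are optimal up to logarithms in certain regimes. They allow several breaks and a nonparametric class of uncontaminated laws, but do not identify an exactly optimal procedure.

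Exact solutions are known for tests between two neighborhoods (Huber, 1965; Huber and Strassen, 1973) and for a location problem that reduces to such tests (Huber, 1968). They do not extend to several hypotheses in general; see Fauß, Zoubir, and Poor (2021). The closest earlier work is by Unnikrishnan, Veeravalli, and Meyn (2011), who show that Huber's pair is least favorable for sequential detection under Lorden's criterion. Their Bayesian result requires a known pre-change law.

These arguments rely on an error event being monotone in each likelihood ratio. The dating error has no such property. Making a post-break observation more typical of its regime moves the estimate earlier, which repairs late errors and aggravates early ones. In other problems such apparently helpful changes are known to do real harm (Moitra, Perry, and Wein, 2016).

This paper shows that Huber's pair is nevertheless least favorable for dating a break, in every finite sample, when the risk is averaged over dates and the contamination depends on the date only through the current regime. The proof pairs dates on opposite sides of a threshold so that at most one member of each pair is misplaced. The same inequality controls the risk at each individual date and leads to exact asymptotic minimax values under the conditions summarized in the abstract.

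Section 2 describes the model and the estimator. Section 3 gives the finite sample results. Section 4 treats shrinking shifts and unknown coefficients. Proofs are in the Appendix.

## 2. THE MODEL AND ASSUMPTIONS

We observe random vectors $Z_1,\dots,Z_n$. For each $t$, two classes of laws $\mathcal P_{1t}$ and $\mathcal P_{2t}$ are given. The break date $k\in\{0,\dots,n\}$ is the last date of the first regime. A law for the sample is *admissible for $k$* if, for some filtration $(\mathcal F_t)$ to which the sample is adapted, the conditional law of $Z_t$ given $\mathcal F_{t-1}$ lies in $\mathcal P_{1t}$ for $t\le k$ and in $\mathcal P_{2t}$ for $t>k$.

**A1. Least favorable pair.** There are equivalent laws $Q_{jt}\in\mathcal P_{jt}$ and a real-valued version $\ell_t$ of $\log(dQ_{2t}/dQ_{1t})$ such that, for all $x$, $P_1\in\mathcal P_{1t}$, and $P_2\in\mathcal P_{2t}$,

$$P_1(\ell_t>x)\le Q_{1t}(\ell_t>x),\qquad P_2(\ell_t>x)\ge Q_{2t}(\ell_t>x).$$

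**A2. Loss.** The function $L:\mathbb R\to[0,\infty)$ is convex, $L(0)=0$, and $L(x)\to\infty$ as $|x|\to\infty$.

We call $\ell_t(Z_t)$ the *score*. For a nonzero vector $q\ge0$, let $T(q)$ be the smallest minimizer of $a\mapsto\sum_jq_jL(a-j)$. Given probability weights $\nu_0,\dots,\nu_n$, the estimator is

$$\hat k=T(\pi),\qquad \pi_j\propto\nu_j\exp\Big\{-\sum_{t\le j}\ell_t(Z_t)\Big\},\qquad\sum_j\pi_j=1.\tag{1}$$

It is the mean of $\pi$ under squared error and a median under absolute error.

The leading example is the regression with $Z_t=(X_t,Y_t)$ and

$$Y_t=X_t'\beta_1\,1(t\le k)+X_t'\beta_2\,1(t>k)+U_t.\tag{2}$$

Fix $\varepsilon\in(0,1/2)$. Let $\mathcal P_{jt}$ consist of the laws under which $X\sim G_t$ and, given $X=x$, the response has law $(1-\varepsilon)N(x'\beta_j,1)+\varepsilon H(\cdot\mid x)$ with $H$ arbitrary. The $G_t$ may be point masses, so trending or dependent exogenous regressors are covered by conditioning.

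Put $\lambda=\beta_2-\beta_1$, $\bar\beta=(\beta_1+\beta_2)/2$, and $\psi_c(u)=\max\{-c,\min(u,c)\}$. Let $c(d)$ be the smallest $c\ge0$ such that

$$\Gamma(c,d):=e^{-cd}\Phi(d/2-c)-\Phi(-d/2-c)\le\frac{\varepsilon}{1-\varepsilon}.\tag{3}$$

The following is Huber's (1965) construction, applied conditionally on the regressor.

**PROPOSITION 1.** *The regression classes satisfy A1 with*

$$\ell(x,y)=\lambda'x\;\psi_{c(|\lambda'x|)}(y-x'\bar\beta).\tag{4}$$

**Remark 1.** The clipping constant depends on the size of the break at the current regressor. It is zero, and the observation is ignored, when $|\lambda'x|\le d_\varepsilon:=2\Phi^{-1}\big(1/(2-2\varepsilon)\big)$. Assumption A1 also holds for disjoint gross-error neighborhoods of two equivalent joint laws of $(X,Y)$ (Huber, 1965). Section 3 therefore covers outlying regressors as well.

## 3. FINITE SAMPLE PROPERTIES

A *scheme* $P=(P_{1t},P_{2t})_{t\le n}$ selects one law from each class at each date. If the break is at $k$, the sample has law

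$$P^k=\bigotimes_{t\le k}P_{1t}\otimes\bigotimes_{t>k}P_{2t}.$$

The outliers may thus be asymmetric, and different at every date and in each regime. The statistician does not know the scheme. For a possibly randomized estimator $\delta$, define

$$r(\delta,P)=\sum_k\nu_k\,E_{P^k}L(\delta-k).$$

Let $Q$ be the scheme in A1.

**THEOREM 1.** *Under A1 and A2, the following hold for every $n$ and $\nu$.*

*(i) For every scheme $P$ and every estimator $\delta$,*

$$r(\hat k,P)\le r(\hat k,Q)\le r(\delta,Q).\tag{5}$$

*Hence $\hat k$ minimizes $\sup_Pr(\delta,P)$, and the minimax value is $r(\hat k,Q)$.*

*(ii) If $\mathbb P_k$ is any law admissible for $k$, for $k=0,\dots,n$, then*

$$\sum_k\nu_k\,E_{\mathbb P_k}L(\hat k-k)\le2\,r(\hat k,Q).$$

The substance of (i) is the first inequality in (5). For strictly convex $L$ the Bayes rule is unique, so every minimax estimator equals $\hat k$ almost surely under $Q$. Part (ii) allows an adversary who knows the break date and reacts to the past.

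**Remark 2.** The factor 2 cannot be lowered for $\hat k$. Take $n=3$, absolute error, and $\nu=(\alpha,\frac12-\alpha,\frac12-\alpha,\alpha)$ with $\alpha$ small. Let the classes be $\{N(\mu,1):\mu\le-b\}$ and $\{N(\mu,1):\mu\ge b\}$, so that $\ell(y)=2by$. The constant estimator $3/2$ shows that $r(\hat k,Q)\le\frac12+2\alpha$. Modify $Q^1$ by sending the mean of $Z_1$ to $-\infty$, and $Q^2$ by sending the mean of $Z_3$ to $+\infty$. As $b\to0$, the median tends to 2 when $k=1$ and to 1 when $k=2$. The average risk is then at least $1-2\alpha$ in the limit.

Theorem 1 follows from a deterministic inequality. Let $w:\{0,\dots,n\}^2\to[0,1]$ satisfy $w(i,i)=1$, and consider two conditions.

**(R)** For each $i$, $w(i,j)$ does not increase as $j$ moves away from $i$ on either side.

**(C)** For each $j$, $w(i,j)$ does not increase as $i$ moves away from $j$ on either side.

No symmetry is required. Write $\pi w_i$ for the vector $(\pi_jw(i,j))_j$.

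**PROPOSITION 2.** *Let A2 hold and let $\pi$ be any probability vector. Under (R) and (C),*

$$\sum_{i:\pi_i>0}\pi_i\,L\big(T(\pi w_i)-i\big)\le\min_a\sum_i\pi_iL(a-i).\tag{6}$$

*Under (R) alone, (6) holds with its right side doubled.*

When $w(i,j)$ is the indicator that $j-i$ lies in an interval, this is akin to results on truncating a flat prior in a location model (Farrell, 1964; Marchand and Strawderman, 2005). Here $w$ will depend on the data and need not be a function of $j-i$.

We now turn to the risk at each date. Suppose that the classes, the pair $(Q_1,Q_2)$, and $\ell$ do not depend on $t$, and take $\nu$ uniform. Write $r_n=r(\hat k,Q)$ and $R=\sup_nr_n$. By Lemma 2, $R<\infty$ under squared error if $Q_1\ne Q_2$.

**DEFINITION 1.** A product law $\bigotimes_tP_t$, with $P_t\in\mathcal P_1$ for $t\le k$ and $P_t\in\mathcal P_2$ for $t>k$, is *monotone* if the law of $\ell(Z_t)$ is stochastically nondecreasing in $t$ within each regime.

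In words, the contamination becomes no more misleading as one moves away from the break. Every sample that is i.i.d. within regimes is monotone.

**THEOREM 2.** *Assume A1 and A2, with time-invariant classes and uniform weights. Then $r_n\to R$, and for every $n$,*

$$r_n\le\inf_\delta\,\sup E\,L(\delta-k)\le\sup E\,L(\hat k-k)\le R,$$

*where the suprema are over all $k\in\{0,\dots,n\}$ and all monotone laws. Moreover, $E\,L(\hat k-k)\le2R$ for every $n$, every $k$, and every law admissible for $k$.*

Thus $R$ is the exact asymptotic minimax risk over monotone laws for a fixed shift. It is also a guarantee at every sample size, with no trimming of the dates.

## 4. ASYMPTOTIC PROPERTIES

From now on we consider model (2) with squared error and uniform weights. Put $\Lambda=\|\lambda\|$.

**A3. Data.** The error is $U_t=(1-I_t)N_t+I_tO_t$, where $(X_t,N_t,I_t,O_t)$ is adapted to a filtration $(\mathcal F_t)$. The variables $X_t\sim G$, $N_t\sim N(0,1)$, and $I_t\sim\text{Bernoulli}(\varepsilon)$ are mutually independent and jointly independent of $\mathcal F_{t-1}$. The law $G$ is fixed, has bounded support, and has a nonsingular second moment matrix.

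The outlier $O_t$ is otherwise unrestricted. It may equal $N_t$, so $\varepsilon$ is only a bound on the contamination rate.

**A4. Shift.** One of the following holds.

- **(F)** The values $\beta_1,\beta_2,\varepsilon$ are fixed, and $G(|\lambda'x|>d_\varepsilon)>0$.
- **(S)** As $n\to\infty$, we have $\Lambda\to0$, $n\Lambda^2\to\infty$, $\lambda/\Lambda\to\lambda_0$, and $\varepsilon/\Lambda\to\varepsilon_0\in(0,\infty)$. Also $G(|\lambda_0'x|>\varepsilon_0\sqrt{2\pi})>0$.

Case (S) uses shrinking neighborhoods, as in Rieder (1994). If $\varepsilon/\Lambda\to\infty$, the two classes eventually intersect and the date is not identified.

Under (S), let $c_0(v)$ be the smallest $c\ge0$ with $vE(N-c)_+\le\varepsilon_0$. For independent $X\sim G$ and $N\sim N(0,1)$, put

$$J=E\big[(\lambda_0'X)^2\,\psi^2_{c_0(|\lambda_0'X|)}(N)\big]>0.$$

**DEFINITION 2.** Fix a sequence $\varrho(m)\ge0$ tending to zero. Put $H_t(f)=\varepsilon^{-1}E[I_tf(X_t,O_t)\mid\mathcal F_{t-1}]$. The outliers have *memory $\varrho$* if

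$$|\operatorname{cov}(H_t(f),H_s(f))|\le\varrho(|t-s|)$$

for all $t,s$ and all measurable $f$ with $|f|\le1$.

For serially independent observations $H_t(f)$ can be taken nonrandom. The condition then holds however the outlier laws vary with $t$ and $k$.

**THEOREM 3.** *Under A3 and A4(S), each of the quantities*

$$r_n,\qquad R,\qquad\inf_\delta\,\sup E(\delta-k)^2,\qquad\sup E(\hat k-k)^2$$

*equals*

$$\frac{16\,\zeta(3)}{J^2\Lambda^4}\,(1+o(1)).$$

*Here $\zeta$ is the Riemann zeta function, and the suprema are over all $k\in\{0,\dots,n\}$ and all outlier processes with memory $\varrho$.*

No monotonicity is needed here. The constant $16\zeta(3)\approx19.23$ is due to Rubin and Song (1995). They prove that it is the second moment of

$$\Xi=\int s\,e^{W(s)-|s|/2}\,ds\Big/\int e^{W(s)-|s|/2}\,ds,\tag{7}$$

where $W$ is a two-sided standard Brownian motion. For comparison, the maximizer of $W(s)-|s|/2$, which is the limit in Theorem 3(ii) of Fiteni (2002), has second moment 26 (Ibragimov and Has'minskii, 1981).

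To dispense with knowledge of $\beta_1$ and $\beta_2$, we impose a conditional form of the moment condition in Fiteni's A2.4, at the two ends of the sample only.

**A5. Identification.** A known integer $h=h_n\le n/3$ satisfies $h\le k\le n-h$ and $\eta:=h^{-1/2}\log n=o(\Lambda)$. For a given $\kappa>0$, $E[\psi_\kappa(U_t)X_t\mid\mathcal F_{t-1}]=0$ for $t\le h$ and for $t>n-h$.

Conditionally symmetric outliers in the two end blocks suffice. Under (F), $h$ may be of order $(\log n)^3$.

Compute Huber's M-estimators with constant $\kappa$ from the first $h$ and the last $h$ observations. Round their coordinates to the nearest multiples of $\eta$, following Le Cam's discretization device, and insert them in (4). Let $\tilde k$ be the resulting estimator (1), computed from $Z_{h+1},\dots,Z_{n-h}$ over the dates $h,\dots,n-h$. Let $k^\circ$ be the same estimator with the true coefficients.

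**THEOREM 4.** *Assume A3–A5.*

*(i) $E(\tilde k-k^\circ)^2=o(R)$, uniformly in $k$ and the outlier process. In particular, $E(\tilde k-k)^2\le(2+o(1))R$ uniformly.*

*(ii) Under (F), restrict the law of the middle block to be monotone. Under (S), restrict the outliers to have memory $\varrho$. Taking suprema over the dates and laws so allowed,*

$$\sup E(\tilde k-k)^2=(1+o(1))R=(1+o(1))\inf_\delta\,\sup E(\delta-k)^2,$$

*even if the infimum includes estimators that use $\beta_1$ and $\beta_2$.*

**Remark 3.** The error scale and $\varepsilon$ are known throughout. For a fixed shift and independent contamination that depends on the break date without being monotone, we do not obtain the exact asymptotic minimax risk. Theorem 2 places it between $R$ and $2R$.

## APPENDIX

Lemmas 1–5 are stated and proved at the end. The letter $C$ denotes constants that do not depend on $n$, $k$, or the outliers. Uniform limits are proved along arbitrary sequences of dates and laws. For time-invariant classes, put $\gamma=-\log E_{Q_1}e^{\ell/2}$.

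**Proof of Proposition 1.** Fix $x$ and put $d=|\lambda'x|$ and $c=c(d)$. If $d=0$, use the common Gaussian law for both regimes. Otherwise let $v=\operatorname{sign}(\lambda'x)(y-x'\bar\beta)$. Its uncontaminated densities are $f_1(v)=\phi(v+d/2)$ and $f_2(v)=e^{dv}f_1(v)$. Define

$$q_1=\frac{\max(f_1,e^{-cd}f_2)}{1+\Gamma(c,d)},\qquad q_2=\frac{\max(f_2,e^{-cd}f_1)}{1+\Gamma(c,d)}.$$

Since $\Gamma(c,d)=\int(e^{-cd}f_2-f_1)_+$, the function $q_1$ is a density, and so is $q_2$ by symmetry. By (3), $q_j\ge(1-\varepsilon)f_j$, so each belongs to its class. Also $\log(q_2/q_1)=d\psi_c(v)$, which is (4).

If $c=0$, the score vanishes. If $c>0$, equality holds in (3). The contaminating part of $q_1$ is then carried by $\{v>c\}$, where the score takes its largest value $cd$. That of $q_2$ is carried by $\{v<-c\}$, where the score is $-cd$. This gives the inequalities of A1 conditionally on $x$. Integrate over $G_t$. ∎

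**Proof of Proposition 2.**

*Step 1: reduction to thresholds.* We use a mixture representation of the loss, as in Ehm, Gneiting, Jordan, and Krüger (2016). With $L'$ the right derivative,

$$L(a-i)=\int|L'(z-i)|\,1(i\le z<a\ \text{ or }\ a\le z<i)\,dz.$$

By convexity, $T(q)\le z$ if and only if $\sum_jq_jL'(z-j)\ge0$.

Fix $z$ and define

$$\mu_j=\pi_j|L'(z-j)|,\qquad A=\sum_{j\le z}\mu_j,\qquad B=\sum_{j>z}\mu_j,$$

$$\Delta_i=\sum_{j>z}\mu_jw(i,j)-\sum_{j\le z}\mu_jw(i,j).$$

Then $T(\pi w_i)>z$ exactly when $\Delta_i>0$. Call $i$ *misplaced* if $i\le z$ and $\Delta_i>0$, or if $i>z$ and $\Delta_i\le0$. The left side of (6) is the integral over $z$ of the $\mu$-mass of the misplaced dates.

For $w\equiv1$ this mass is $\min(A,B)$, so the right side of (6) is $\int\min(A,B)\,dz$. It suffices to bound the misplaced mass by $2\min(A,B)$ under (R), and by $\min(A,B)$ under (R) and (C).

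*Step 2: distant dates are not misplaced.* Divide $(-A,B)$ into consecutive intervals of lengths $\mu_0,\dots,\mu_n$. Let $\iota(x)$ be the index of the interval containing $x$. Negative points correspond to dates $j\le z$, and positive points to dates $j>z$. Put

$$\bar w(x,y)=w(\iota(x),\iota(y)),\qquad\Delta(x)=\Delta_{\iota(x)}=\int_{-A}^B\operatorname{sign}(y)\,\bar w(x,y)\,dy.$$

Because $\iota$ is nondecreasing, $\bar w$ inherits whichever of (R) and (C) hold for $w$. The misplaced mass is the Lebesgue measure of the set of $x$ for which $\iota(x)$ is misplaced.

If $B<s<A$, then (R) gives

$$\Delta(-s)\le\int_0^B[\bar w(-s,y)-\bar w(-s,-y)]\,dy\le0.$$

If $A<s<B$, then

$$\Delta(s)=\int_0^A[\bar w(s,y)-\bar w(s,-y)]\,dy+\int_A^B\bar w(s,y)\,dy>0.$$

Here the first integral is nonnegative by (R). The second is positive because $\bar w(s,\cdot)=1$ on the interval containing $s$. Hence only points with $|x|\le\min(A,B)$ can be misplaced, which proves the assertion under (R).

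*Step 3: pairing.* Let $0<s<\min(A,B)$ and $g(y)=\bar w(s,y)-\bar w(-s,y)$. By (C), $g\ge0$ for $y>s$ and $g\le0$ for $y<-s$. By (R), $g$ is nondecreasing on $[-s,s]$, so $\int_0^s[g(y)-g(-y)]\,dy\ge0$. Therefore

$$\Delta(s)-\Delta(-s)=\int_{-A}^B\operatorname{sign}(y)\,g(y)\,dy\ge0.$$

If both $-s$ and $s$ were misplaced, we would have $\Delta(-s)>0\ge\Delta(s)$, a contradiction. So at most one of them is, and the misplaced mass is at most $\min(A,B)$. ∎

**Proof of Theorem 1.** Draw a date $i$ from $\nu$ and a sample from $Q^i$. Let $\xi=(\xi_t)$ be its scores, and write $\pi(\xi)$ for the vector in (1). This vector is the posterior law of the date given the sample, and hence also given $\xi$. The second inequality in (5) follows, together with

$$r(\hat k,Q)=E\min_a\sum_i\pi_i(\xi)L(a-i).\tag{A.1}$$

*Proof of (i).* Let $V_1,\dots,V_n$ be independent uniform variables, independent of the date and the sample. Using Lemma 1(i), put $D_{jt}=D_{j,P_{jt}}(\xi_t,V_t)\ge0$ for $j=1,2$. For every $i$ define

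$$\xi^{(i)}_t=\xi_t-D_{1t}\quad(t\le i),\qquad\xi^{(i)}_t=\xi_t+D_{2t}\quad(t>i).$$

Given that the date is $i$, the vector $\xi^{(i)}$ has the law of the scores under $P^i$. Moreover $\pi(\xi^{(i)})\propto\pi(\xi)w_i$, where

$$w(i,j)=\exp\Big\{-\sum_{i<t\le j}D_{2t}\Big\}\ \ (j\ge i),\qquad w(i,j)=\exp\Big\{-\sum_{j<t\le i}D_{1t}\Big\}\ \ (j\le i).\tag{A.2}$$

Conditioning on $(\xi,V)$ gives

$$r(\hat k,P)=E\sum_{i:\nu_i>0}\pi_i(\xi)\,L\big(T(\pi(\xi)w_i)-i\big).\tag{A.3}$$

The $D_{jt}$ are nonnegative and do not depend on $i$, so $w$ satisfies (R) and (C) for every $(\xi,V)$. Proposition 2 bounds (A.3) by (A.1).

*Proof of (ii).* For each $i$, Lemma 1(ii) couples the scores under $\mathbb P_i$ with those under $Q^i$. Given $\xi$, draw each $\xi^{(i)}$ from the corresponding conditional law, using randomness independent of the date. The laws $Q^i$ are equivalent, so almost surely $\xi^{(i)}_t\le\xi_t$ for $t\le i$ and $\xi^{(i)}_t\ge\xi_t$ for $t>i$.

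Define row $i$ of $w$ by (A.2), with $|\xi^{(i)}_t-\xi_t|$ in place of $D_{jt}$. The average risk again equals the right side of (A.3), and (R) holds. The second assertion of Proposition 2 completes the proof. ∎

**Proof of Theorem 2.** We prove a slightly stronger bound, which is needed for Theorem 3. Fix $n$, $k$, a monotone law $\bigotimes P_t$, and constants $a_t\ge0$. Subtract $a_t$ from the score for $t\le k$, and add it for $t>k$. Let $\hat k_a$ be the resulting estimator. We claim that

$$E\,L(\hat k_a-k)\le\liminf_{m\to\infty}r_m.\tag{A.4}$$

Construct $(\xi,V)$ as in the preceding proof, with sample size $m\ge n$ and uniform weights. For lags $s\ge1$, set

$$D^+_s(t)=D_{2,P_{k+s}}(\xi_t,V_t),\qquad a_s^+=a_{k+s}\qquad(s\le n-k),$$

$$D^-_s(t)=D_{1,P_{k+1-s}}(\xi_t,V_t),\qquad a_s^-=a_{k+1-s}\qquad(s\le k).$$

For larger lags set $D^\pm_s(t)=\infty$ and $a^\pm_s=0$. By monotonicity and Lemma 1(i), $D_s^\pm(t)$ is nondecreasing in $s$ for each $t$. Define

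$$-\log w(i,j)=\begin{cases}\displaystyle\sum_{i<t\le j}D^+_{t-i}(t)+\sum_{s\le j-i}a_s^+,&j\ge i,\\[3mm]\displaystyle\sum_{j<t\le i}D^-_{i+1-t}(t)+\sum_{s\le i-j}a_s^-,&j\le i.\end{cases}$$

Moving $j$ away from $i$ adds nonnegative terms. Moving $i$ away from $j$ adds nonnegative terms and increases the lag in each existing term $D^\pm$. Thus (R) and (C) hold.

Suppose the date drawn is $i$, with $k\le i\le m-n+k$. Then $\pi(\xi)w_i$ is supported on $\{i-k,\dots,i-k+n\}$, and $T(\pi(\xi)w_i)-i$ has the law of $\hat k_a-k$. There are $m-n+1$ such dates. Discarding the others and using Proposition 2 and (A.1), we obtain

$$\frac{m-n+1}{m+1}\,E\,L(\hat k_a-k)\le r_m.$$

This proves (A.4).

Each $Q^k$ is monotone. Averaging (A.4) over $k$, with $a=0$, gives $r_n\le\liminf_mr_m$ for every $n$. Hence $r_n\to R$, and (A.4) gives the upper bound. The lower bound holds because $r_n$ is a Bayes risk over monotone laws.

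For a general admissible law, use the same windows. Construct row $i$ inside its window as in the proof of Theorem 1(ii), and set it to zero outside. Let the rows of the discarded dates equal one. Condition (R) holds, and the same argument gives the bound $2R$. ∎

**Proof of Theorem 3.** By Lemma 4(i), $\gamma\sim J\Lambda^2/8$.

*The value.* Let $m=m_n$ satisfy $m\Lambda^2\to\infty$, and compute $r_m$ at the $n$th parameter values. Consider dates with $\min(k,m-k)\Lambda^2\to\infty$. Under $Q^k$, the process $u\mapsto\log(\pi_{k+u}/\pi_k)$ is a two-sided random walk. By Lemma 4(i), its steps are $O(\Lambda)$, with mean asymptotic to $-J\Lambda^2/2$ and variance asymptotic to $J\Lambda^2$.

In the time scale $s=J\Lambda^2u$, the invariance principle gives weak convergence on compact sets to $W(s)-|s|/2$. So $J\Lambda^2$ times the mean of $u$ under $\pi$ restricted to $|u|\le M/\gamma$ converges in law to (7) with both integrals restricted to $|s|\le8M$. Letting $M\to\infty$ and using (A.6) gives $J\Lambda^2(\hat k-k)\Rightarrow\Xi$.

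Lemma 2 with $q=4$ gives convergence of second moments. It also bounds the normalized risk at the remaining dates, whose proportion can be taken to vanish. Therefore $J^2\Lambda^4r_m\to16\zeta(3)$. Taking $m=n$ gives the assertion for $r_n$. Taking $m\ge n$ so large that $r_m\ge(1-1/n)R$ gives it for $R$.

The laws $Q^k$ have memory $\varrho$, so the minimax risk is at least $r_n$. It remains to bound the risk of $\hat k$.

*The upper bound.* Put $b(x)=|\lambda'x|\,c(|\lambda'x|)$. If $I_t=0$, let $\xi_t=\ell(Z_t)$. If $I_t=1$, let $\xi_t=b(X_t)$ for $t\le k$ and $\xi_t=-b(X_t)$ for $t>k$. Each $\xi_t$ is a function of $(X_t,N_t,I_t)$. By the proof of Proposition 1, $\xi$ has the law of the scores under $Q^k$.

In regime $j$ we have

$$\ell(Z_t)=\xi_t+(-1)^jD_t,\qquad D_t=I_tg_j(X_t,O_t),$$

where $g_j(x,o)=b(x)+(-1)^j\ell(x,x'\beta_j+o)$ lies in $[0,C\Lambda]$. Put $a_t=ED_t$. By (A.4), the estimator $\hat k_a$ based on the scores $\xi_t+(-1)^ja_t$ has risk at most $R$. Both score sequences satisfy (A.5). To compare them, write

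$$D_t-a_t=\big[D_t-\varepsilon H_t(g_j)\big]+\varepsilon\big[H_t(g_j)-EH_t(g_j)\big].$$

Consider at most $M/\gamma$ consecutive dates on one side of $k$. The first terms are martingale differences with variance at most $C\varepsilon\Lambda^2$. By Doob's inequality, their largest absolute sum over a subinterval has second moment $O(M\varepsilon)\to0$.

The second terms are bounded by $C\gamma$, since $\varepsilon=O(\Lambda)$. Their covariances are at most $C\gamma^2\varrho(|t-s|)$ in absolute value. Each partial sum therefore has variance at most $CM\gamma\sum_{l\le M/\gamma}\varrho(l)$, which tends to zero. For any $\alpha>0$, the partial sums thus tend to zero in probability on a grid of spacing $\lfloor\alpha/\gamma\rfloor$, which has boundedly many points. Between grid points they move by at most $C\alpha$. Hence their maximum also tends to zero in probability.

Lemma 3 now gives $E(\hat k-\hat k_a)^2=o(\gamma^{-2})=o(R)$. By Minkowski's inequality, $E(\hat k-k)^2\le(1+o(1))R$. ∎

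**Proof of Theorem 4.** In both cases $R\asymp\gamma^{-2}\asymp\Lambda^{-4}$. Under (S) this follows from Theorem 3 and Lemma 4. Under (F) all three are positive finite constants.

*Proof of (i).* By Lemma 5, outside an event of probability $o(n^{-2})$, the rounded coefficient estimates lie in a nonrandom set $\mathcal B_n$. This set has bounded cardinality, and its points are within $C\eta=o(\Lambda)$ of $(\beta_1,\beta_2)$. Let $k(b)$ be the estimator that uses the coefficients $b$. Then

$$E(\tilde k-k^\circ)^2\le\sum_{b\in\mathcal B_n}E\big(k(b)-k^\circ\big)^2+o(1).$$

Take any sequence $b_n\in\mathcal B_n$, with score $\tilde\ell$. By Lemma 4(ii), the differences $\tilde\ell(Z_t)-\ell(Z_t)$ are uniformly $o(\Lambda)$, and their conditional means are uniformly $o(\Lambda^2)$. By Doob's inequality, their partial sums over $M/\gamma$ dates tend to zero uniformly in probability.

For $|\theta|\le1$,

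$$e^{\theta\tilde\ell}-e^{\theta\ell}=\theta(\tilde\ell-\ell)+O(\Lambda|\tilde\ell-\ell|).$$

So the conditional exponential moments of the two scores differ by $o(\gamma)$. The true scores satisfy (A.5) without the term $\gamma/4$, and $\gamma$ is bounded. Hence $\tilde\ell(Z_t)$ satisfies (A.5) for large $n$. Lemma 3 gives $E(k(b_n)-k^\circ)^2=o(R)$, which proves the first assertion. The second follows from Theorem 2 and Minkowski's inequality.

*Proof of (ii).* The upper bound follows from (i) and from Theorem 2 or 3, applied to the middle block. For the lower bound, take independent Gaussian errors in the end blocks and the least favorable laws in the middle. These laws satisfy all the restrictions, and the end blocks carry no information about $k$. The minimax risk is therefore at least $r_{n-2h}$. This is $(1+o(1))R$ by Theorem 2 under (F), and by the first part of the proof of Theorem 3 under (S). ∎

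### Lemmas

**LEMMA 1.** *Assume A1, and let $F_{jt}$ be the distribution function of $\ell_t$ under $Q_{jt}$.*

*(i) For each $P\in\mathcal P_{jt}$ there is a function $D_{j,P}\ge0$ with the following properties. If $\xi\sim F_{jt}$ and $V$ is an independent uniform variable, then $\xi+(-1)^jD_{j,P}(\xi,V)$ has the law of $\ell_t$ under $P$. If $(-1)^j\ell_t$ is stochastically larger under $P'$ than under $P$, then $D_{j,P'}\ge D_{j,P}$ everywhere.*

*(ii) A sample whose law is admissible for $k$ can be coupled with a vector $\xi$ distributed as the scores under $Q^k$, so that $\ell_t(Z_t)\le\xi_t$ for $t\le k$ and $\ell_t(Z_t)\ge\xi_t$ for $t>k$.*

**Proof.** Put $u_F(x,v)=F(x-)+v[F(x)-F(x-)]$. If $\xi\sim F$, then $u_F(\xi,V)$ is uniform and $F^{-1}(u_F(\xi,V))=\xi$ almost surely (Rüschendorf, 2009).

For (i), let $F_P$ be the distribution function of $\ell_t$ under $P$, and let $u=u_{F_{jt}}(x,v)$. Define

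$$D_{j,P}(x,v)=\big[(-1)^j(F_P^{-1}(u)-x)\big]_+,$$

with value zero if $u\in\{0,1\}$. By A1, the expression in brackets is almost surely nonnegative at $(\xi,V)$. This gives the first property. The second follows from the ordering of the quantile functions.

For (ii), let $F_t$ be the conditional distribution function of $\ell_t(Z_t)$ given $\mathcal F_{t-1}$. With independent auxiliary uniforms $V_t$, the variables $u_t=u_{F_t}(\ell_t(Z_t),V_t)$ are independent and uniform. In regime $j$, take $\xi_t=F_{jt}^{-1}(u_t)$. Since $\ell_t(Z_t)=F_t^{-1}(u_t)$, the inequalities follow from A1. ∎

**LEMMA 2.** *Let $\gamma>0$. Suppose that adapted scores $x_t$ satisfy, for all $\theta\in[0,1]$,*

$$E[e^{\pm\theta x_t}\mid\mathcal F_{t-1}]\le\exp\{\gamma/4-2\gamma\min(\theta,1-\theta)\},\tag{A.5}$$

*with the plus sign for $t\le k$ and the minus sign for $t>k$. Let $\pi$ be computed from these scores with uniform weights. Then, for $q\ge1$,*

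$$E\sum_j\pi_j|j-k|^q\le C_q\gamma^{-q}.$$

*For time-invariant classes with $Q_1\ne Q_2$, the scores of every admissible law satisfy (A.5), even without the term $\gamma/4$.*

**Proof.** For $u\ge1$, the inequality of arithmetic and geometric means gives

$$\pi_{k+u}\le\Big(\sum_{v=0}^u\exp\sum_{s=v+1}^ux_{k+s}\Big)^{-1}\le\frac1{u+1}\exp\Big\{-\sum_{s=1}^u\frac{s}{u+1}\,x_{k+s}\Big\}.$$

Since $\sum_{s=1}^u\min(s,u+1-s)\ge u(u+1)/4$, successive conditioning yields $E\pi_{k+u}\le(u+1)^{-1}e^{-\gamma u/4}$. The same argument applies to $\pi_{k-u}$. Summing over $u$ proves the moment bound.

For the last assertion, $\theta\mapsto\log E_{Q_1}e^{\theta\ell}$ is convex, vanishes at 0 and 1, and equals $-\gamma<0$ at $1/2$. It is therefore at most $-2\gamma\min(\theta,1-\theta)$ on $[0,1]$. Also $E_{Q_2}e^{-\theta\ell}=E_{Q_1}e^{(1-\theta)\ell}$. By A1, both bounds extend to the whole classes. ∎

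**LEMMA 3.** *Let two arrays of scores $x_t$ and $x_t'$ satisfy (A.5) with the same $k=k_n$ and $\gamma=\gamma_n$. Let $\bar u$ and $\bar u'$ be the corresponding posterior means of $u=j-k$. Let $S_M$ be the largest absolute value of $\sum(x_t-x_t')$ over the ranges $(k,k+u]$ and $(k-u,k]$ with $u\le M/\gamma$. If $S_M\to0$ in probability for every $M$, then $\gamma^2E(\bar u-\bar u')^2\to0$.*

**Proof.** Let $\bar u_M$ be the mean under the posterior restricted to $|u|\le M/\gamma$. Then $\bar u-\bar u_M=\sum_{|u|>M/\gamma}\pi_{k+u}(u-\bar u_M)$. By Lemma 2,

$$\gamma E|\bar u-\bar u_M|\le\frac{2\gamma^2}{M}\,E\sum_u\pi_{k+u}u^2\le\frac CM.\tag{A.6}$$

The same bound holds for $\bar u'$. The ratio of the two restricted posteriors lies between $e^{-2S_M}$ and $e^{2S_M}$, so $\gamma|\bar u_M-\bar u_M'|\le M(e^{2S_M}-1)$. Hence $\gamma(\bar u-\bar u')\to0$ in probability. Lemma 2 with $q=4$ gives uniform integrability of its square. ∎

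**LEMMA 4.** *Assume A3 and A4. Suprema of scores are over $x$ in the support of $G$ and all $y$.*

*(i) We have $\sup|\ell|\le C\Lambda$ and $\gamma\asymp\Lambda^2$. Under (S),*

$$E_{Q_j}\ell^2\sim J\Lambda^2,\qquad E_{Q_j}\ell\sim(-1)^jJ\Lambda^2/2,\qquad\gamma\sim J\Lambda^2/8.$$

*(ii) Let $\tilde\ell$ be the score (4) for nonrandom coefficients within $o(\Lambda)$ of $(\beta_1,\beta_2)$. Then $\sup|\tilde\ell-\ell|=o(\Lambda)$, and $E_P(\tilde\ell-\ell)=o(\Lambda^2)$ uniformly over $P\in\mathcal P_1\cup\mathcal P_2$.*

**Proof.** The function

$$g(c,d)=\frac{\Gamma(c,d)}d=\int_0^\infty\frac{e^{ds}-1}{d}\,\phi(s+c+d/2)\,ds$$

extends continuously to $d=0$, with $g(c,0)=E(N-c)_+$. It decreases strictly to zero in $c$. Thus the smallest $c\ge0$ with $v\,g(c,\Lambda v)\le\omega$ is continuous in $(v,\Lambda,\omega)\in[0,\infty)^2\times(0,\infty)$.

At $\omega=\varepsilon/[(1-\varepsilon)\Lambda]$, this number is $c(\Lambda v)$. Under A4, $\Lambda$ is bounded and $\omega$ stays in a compact subset of $(0,\infty)$. So the functions $v\mapsto c(\Lambda v)$ are uniformly bounded and equicontinuous on bounded sets. Under (S), they converge uniformly there to $c_0$.

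This proves $\sup|\ell|\le C\Lambda$ and, under (S), $E_{Q_j}\ell^2/\Lambda^2\to J$. Expanding the identities $E_{Q_1}e^\ell=E_{Q_2}e^{-\ell}=1$ and $E_{Q_1}e^{\ell/2}=e^{-\gamma}$ to second order gives the other limits. Under (F), $Q_1\ne Q_2$, so $\gamma$ is a positive constant.

For (ii), equicontinuity shows that the two clipping constants differ by $o(1)$, uniformly in $x$. Since $\psi_c(u)$ is 1-Lipschitz in each argument, $\sup|\tilde\ell-\ell|=o(\Lambda)$. This completes the proof under (F).

Under (S), the outliers contribute $\varepsilon\cdot o(\Lambda)=o(\Lambda^2)$ to the difference of expectations. For the Gaussian part, use

$$E\psi_c(N+a)=(2\Phi(c)-1)a+O(a^2),$$

which holds uniformly in $c$. Both $a=x'(\beta_j-\bar\beta)$ and the factor $\lambda'x$ are $O(\Lambda)$. Each changes by $o(\Lambda)$ on passing from $\ell$ to $\tilde\ell$, while $c$ changes by $o(1)$. The difference is again $o(\Lambda^2)$. ∎

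**LEMMA 5.** *Under A3–A5, each end-block M-estimator is within $\eta$ of its true coefficient vector, except with probability at most $C\exp\{-(\log n)^2/C\}$.*

**Proof.** With sums over the block, put

$$\Psi(b)=h^{-1}\sum\psi_\kappa(U_t-X_t'b)X_t,\qquad\hat M=h^{-1}\sum1(I_t=0,\ |N_t|\le\kappa/2)\,X_tX_t'.$$

Since $\eta\to0$, for large $n$ we have $|X_t'b|\le\kappa/2$ whenever $\|b\|=\eta$. Monotonicity of $\psi_\kappa$ then gives

$$b'\Psi(b)\le\eta\|\Psi(0)\|-b'\hat Mb.$$

By Hoeffding's inequality, there is a fixed $\mu>0$ such that the smallest eigenvalue of $\hat M$ exceeds $\mu$, except with probability $Ce^{-h/C}$. By A5 and Azuma's inequality, $\|\Psi(0)\|<\mu\eta$ except with probability $Ce^{-h\eta^2/C}$. Here $h\eta^2=(\log n)^2\le h$ for large $n$.

Outside these two events, $b'\Psi(b)<0$ on the sphere $\|b\|=\eta$. The convex Huber objective has gradient $-h\Psi(b)$, so it increases radially on that sphere. All its minimizers therefore lie inside it. ∎
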